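# Sharp Lower Bounds for Natural Policy Gradient in Infinite-State Average-Cost MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof, Maguluri and Srikant state an $O(1/\sqrt T)$ convergence rate for the Natural Policy Gradient (NPG) algorithm in a class of infinite-state Markov Decision Processes (MDPs) that includes queueing systems. They require the relative value function of the initial policy to be at most $c_0x^2+c_1$ at states of cost $x$.

We determine what this requirement guarantees. If the cost rises by at most $R$ per transition, the best possible convergence exponent is exactly $1/(c_0R)$. The lower bound holds from the uniform policy, for every step-size rule, and for policy iteration. The general $O(1/\sqrt T)$ theorem is therefore false as stated. We also give a necessary and sufficient summability test for a growth bound on the initial value function to guarantee convergence.

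In the queueing model, we construct a single queue on which the exponent $1/2$ cannot be improved for the proposed step sizes. We also show that, under a mild condition on arrivals, convergence in that model needs no growth assumption.

## 1 Introduction

Scheduling a queueing system with unbounded buffers is an average-cost MDP with infinitely many states, in which many policies are unstable. An algorithm that improves a policy step by step must start from a good policy. It is natural to ask how good that policy must be, and how its quality affects the speed of convergence.

Grosof, Maguluri and Srikant [1] proposed an answer for NPG: the initial relative value function should grow at most quadratically in the cost, as it does for the MaxWeight policy. They state an $O(1/\sqrt T)$ rate under this condition, and describe it as the weakest condition their technique can use. This leaves open whether the rate and the quadratic condition are features of the problem or of the proof. We address both questions.

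**Main contributions:**

- In Theorem 1, we give a single queue on which NPG, started from MaxWeight, has error $\Omega(T^{-1/2-\epsilon})$ with the step sizes of [1]. With any constant step size, the error is $\Omega(T^{-1-\epsilon})$.
- In Theorem 2, our main result, we find the exact worst-case exponent under the quadratic condition. It is $1/(c_0R)$, so the leading constant of the initial value function controls the *exponent* of convergence. No choice of step sizes does better.
- In Theorem 3, we find the exact growth threshold for convergence. With bounded cost increments, growth $x^2\ln x$ is enough and $x^2\ln^{1+\epsilon}x$ is not. With the multiplicative increments also allowed in [1], the threshold falls to $x\ln x$, and quadratic growth does not imply convergence.
- In Theorem 4, we show that generalized switches escape this threshold. If queues can grow one job at a time, every fully supported initial policy with finite mean queue length leads to the optimum.

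As in [1], value functions are exact and computation is not counted. Each lower bound holds on one fixed MDP for all $T$.

The paper is organized as follows:

- Section 2 reviews related results.
- Section 3 sets up the MDPs, the algorithm and the queueing model.
- Section 4 states the theorems, locates the error in [1], and outlines the arguments.
- Section 5 contains the proofs.

## 2 Prior work

### 2.1 NPG with finitely many states

In the finite-state average-reward setting, NPG converges at rate $O(1/\sqrt T)$ [2] and in fact $O(1/T)$ [3]. See Arda and Eryilmaz [4] for a recent analysis. With discounting, the rate is $O(1/T)$ [5], and it is asymptotically geometric on each fixed instance [6].

Barua and Khodadadian [7] prove an $\Omega(1/T)$ lower bound for constant step sizes in finite-horizon MDPs, using a different instance for each $T$. Johnson, Pike-Burke and Rebeschini [8] prove a geometric lower bound for arbitrary step sizes in discounted MDPs, and match it with adaptive step sizes. We borrow two ideas from them: a chain along which improvement travels slowly, and step sizes large enough to imitate policy iteration.

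### 2.2 NPG with infinitely many states

The closest work is [1], whose model and assumptions we use. Murthy et al. [9] prove an $O(1/\sqrt T)$ bound, plus a term for evaluation error, when all policies share a Lyapunov function. Neither paper gives a lower bound.

### 2.3 Policy iteration with unbounded costs

Meyn [10] showed that policy iteration preserves stability and that its relative value functions are nearly decreasing. He proved optimality of the limit under further conditions. Our Lemma 5 is a version of this near-monotonicity, which also appears in [1].

It is known that policy iteration can fail to reach the optimum. Arapostathis, Borkar and Kumar [11] discuss this for average cost, and Bertsekas [12] gives a total-cost stopping problem on which the algorithm stalls. As noted in [11], it suffices that the initial value function grow no faster than the optimal one, but that growth rate is usually unknown. Our contribution is an exact criterion stated in terms of the cost, and an exact rate in the quadratic case.

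## 3 Model, Assumptions, and Algorithm

### 3.1 Markov Decision Processes

The state space is countable, and the action sets have bounded size. Policies are stationary and may be randomized. We use costs $c(s,a)\ge0$, equal to $c_{\max}-r(s,a)$ in the notation of [1]. The *level* of a state is $x(s)=\min_a c(s,a)$. We write $P_a,P_\pi$ for transition operators, $c_\pi$ for the expected one-step cost, and $c_t=c_\pi(s_t)$.

The following are the assumptions of [1].

**Assumption 1.**

- (a) There is a state $0$ with $x(0)=0$.
- (b) Each set $\{s:x(s)\le z\}$ is finite.
- (c) $c(s,a)\le x(s)+R_1x(s)^2+R_2$.
- (d) If a transition from $s$ to $s'$ is possible, then $x(s')\le R_3x(s)+R_4$, where $R_3\ge1$ and $R_4>0$.

**Assumption 2.** For each $z$ there are $n_z$ and $p_z>0$ such that, under any policy, any state of level at most $z$ reaches any other such state within $n_z$ steps with probability at least $p_z$.

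Thus every policy is irreducible, and every state has finitely many successors. After $n$ steps from $0$, the level is at most $\ell_n$, where
$$\ell_0=0,\qquad \ell_{n+1}=R_3\ell_n+R_4 .$$

A policy is *stable* if it is positive recurrent and its average cost $J_\pi$ is finite. Let $J_*$ be the infimum of $J_\pi$ over stable policies. Let $\tau=\min\{t\ge1:s_t=0\}$, and define
$$\tau_\pi(s)=\mathbb E_s\tau,\qquad U^J_\pi(s)=\mathbb E_s\sum_{t<\tau}(c_t-J),\qquad H_\pi=U_\pi^0,\qquad h_\pi=U_\pi^{J_\pi}.$$
The relative value function $h_\pi$ is $-V_\pi$ in [1]. For stable $\pi$, the renewal-reward theorem gives
$$U^J_\pi(0)=(J_\pi-J)\,\tau_\pi(0).\tag{1}$$
In particular $h_\pi(0)=0$.

Put $Q_\pi(s,a)=c(s,a)-J_\pi+P_ah_\pi(s)$, and let $Q_\pi(s,\pi')$ be its average over $a\sim\pi'(\cdot\mid s)$. The Poisson equation says that $Q_\pi(s,\pi)=h_\pi(s)$.

We often use the following telescoping identity, valid whenever $f(0)=0$:
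$$f(s)=\mathbb E_s\sum_{t<\tau\wedge N}(f-P_\pi f)(s_t)+\mathbb E_s[f(s_N);N<\tau].\tag{2}$$
For stable $\pi$, the tail of the convergent series $H_\pi(s)$ vanishes:
$$\mathbb E_s[H_\pi(s_N);N<\tau]\to0.\tag{3}$$

### 3.2 NPG Algorithm

Given step sizes $\eta_{s,k}\ge0$, NPG sets
$$\pi_{k+1}(a\mid s)\ \propto\ \pi_k(a\mid s)\,e^{-\eta_{s,k}Q_k(s,a)} .$$
A subscript $k$ stands for $\pi_k$. The step sizes $\eta_{s,k}=\ln\beta_s$ of [1] are tuned to the horizon $T$, and are $O(1/\sqrt T)$ uniformly in $s$. We call step sizes *large* if $\eta_{s,k}\ge2^k\max_a\ln(1/\pi_k(a\mid s))$.

A sequence of policies is *improving* if $Q_k(s,\pi_{k+1})\le Q_k(s,\pi_k)$ for all $s$ and $k$. NPG is improving for every choice of step sizes (Lemma 4). So are policy iteration and policy mirror descent with any divergence.

### 3.3 Generalized Switch with Static Environment

In the Generalized Switch with Static Environment (GSSE) of [1], the state is a vector $q$ of queue lengths and the cost is $|q|=\sum_iq_i$. Under service option $j$, the next state is $(q+v-w^j)^+$, as in [1, Appendix C.1]. The arrivals $v_i$ and services $w_i^j$ are bounded and independent, and are i.i.d. over time.

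Each of the events $v_i=0$, $v_i>w_i^j$ and $v_i=w_i^j$ has positive probability. At a state $q\ne0$, the allowed options are those that can complete a job that is present. The arrival rates lie strictly inside the capacity region. MaxWeight picks an option maximizing $\sum_iq_i\,\mathbb Ew_i^j$.

## 4 Results

We begin with the rate in the queueing model.

**Theorem 1.** *For every $\epsilon>0$ there are a constant $b>0$ and a GSSE with one queue and two service options with the following properties. The uniform policy is MaxWeight with random tie-breaking. If NPG starts from this policy, $L\ge1$, and $\sum_{k<T}\eta_{q,k}\le2^qL$ for all $q$, then*
$$J_T-J_*\ge b\,L^{-1-\epsilon}.$$

*Proof deferred to Section 5.7.*

The step sizes of [1] have $L=O(\sqrt T)$, so no exponent above $1/2$ holds for them on all GSSEs. Constant step sizes have $L=O(T)$, so they do not converge geometrically, even on one fixed queue.

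We now turn to general MDPs under the quadratic condition of [1]:
$$h_0(s)\le c_0\,x(s)^2+c_1.\tag{4}$$

**Theorem 2.** *Fix $R_3=1$, $R_4>0$ and $c_0>0$, and let $\theta=1/(c_0R_4)$.*

*(a) For every $\theta'>\theta$ there are $b>0$ and an MDP satisfying Assumptions 1 and 2, with at most two actions per state, such that the following holds. The uniform policy is stable and satisfies (4) for some $c_1$, and every improving sequence started from it has*
$$J_T-J_*\ge b\,T^{-\theta'}\qquad\text{for all }T\ge1 .$$

*(b) Consider any MDP satisfying Assumptions 1 and 2, and any stable $\pi_0$ satisfying (4) with $\inf_{s,a}\pi_0(a\mid s)>0$. For every $0<\theta'<\theta$, NPG with large step sizes has $J_T-J_*=O(T^{-\theta'})$. NPG with any constant step size $\eta>0$ has $J_T-J_*=O(T^{-\min(1,\theta')})$.*

*Proof deferred to Sections 5.5 and 5.6.*

So the rate $O(1/\sqrt T)$ is attainable throughout the class when $c_0R_4<2$. When $c_0R_4>2$, no step sizes attain it.

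Next, we replace (4) by an arbitrary growth bound. Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing, unbounded, and positive on $(0,\infty)$. Consider the condition
$$h_0(s)\le x(s)\,\phi(x(s))+c_1.\tag{5}$$

**Theorem 3.** *Fix $R_3\ge1$, $R_4>0$ and $\phi$.*

*(a) Suppose $\sum_{n\ge1}1/\phi(\ell_n)<\infty$. For every $G>1$ there is an MDP satisfying Assumptions 1 and 2 in which the uniform policy is stable and satisfies (5) for some $c_1$, but every improving sequence started from it has $J_T\ge GJ_*>0$ for all $T$.*

*(b) Suppose $\sum_{n\ge1}1/\phi(\ell_n)=\infty$. In every MDP satisfying Assumptions 1 and 2, NPG with any constant step size $\eta>0$ has $J_T\to J_*$ from every stable, fully supported $\pi_0$ satisfying (5).*

*Proof deferred to Sections 5.5 and 5.6.*

The sequence $\ell_n$ grows linearly when $R_3=1$ and geometrically when $R_3>1$. The test therefore gives:

| Cost increments | Growth of $h_0$ that ensures convergence | Growth that does not |
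|---|---|---|
| Additive, $R_3=1$ | $x^2\ln x$ | $x^2\ln^{1+\epsilon}x$ |
| Multiplicative, $R_3>1$ | $x\ln x$ | $x\ln^{1+\epsilon}x$ |

Finally, the structure of a GSSE rules out the failure in Theorem 3(a).

**Theorem 4.** *Consider a GSSE with $\mathbb P(v_i-w_i^j=1)>0$ for all $i,j$. NPG with any constant step size $\eta>0$ has $J_T\to J_*$ from every stable, fully supported initial policy.*

*Proof deferred to Section 5.7.*

The extra hypothesis holds automatically when arrivals are Bernoulli.

### 4.1 Challenges

Theorems 2(a) and 3(a) contradict [1, Theorem 2], so we identify where that proof breaks. Lemma 4 of [1] bounds the regret of weighted majority, for rewards of range $M$, by $\sqrt{TM\ln|A|}+\frac12\log_2|A|$. With one round, two actions and uniform weights, the regret can be $M/2$, which exceeds this bound for large $M$.

The correct bound is linear in $M$, as in [9]. With that correction, the argument needs a finite second moment of the level under the optimal policy, which the assumptions do not supply. Our counterexamples are not GSSEs, and they do not refute the queueing rate for a fully supported version of MaxWeight.

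There is also a trivial obstruction, since NPG never changes a deterministic policy. We do not use it. All of our lower bounds start from the uniform policy.

The main difficulty is that the step sizes in Theorem 2(a) may be chosen with full knowledge of the MDP. Making the action gaps small does not help, because large steps can compensate. Instead, the action values must point in the wrong direction for many iterations, on states that carry enough cost to give the exact exponent.

### 4.2 Proof sketch

**Step 0: Controlling the iterates.** Along any improving sequence, the policies stay stable and the relative value functions nearly decrease.

**Step 1: The ladder.** At each rung of an infinite ladder, the controller either climbs or quits into an expensive trap. Climbing forever is better than quitting. But, except at sparse checkpoints, quitting now is slightly better than quitting a few rungs later.

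**Step 2: Improvement travels slowly.** The benefit of a checkpoint moves down the ladder by only logarithmically many rungs per iteration.

**Step 3: General lower bounds.** We compute the cost of a rung that the improvement has not reached. When $\sum1/\phi(\ell_n)$ converges, no checkpoints are needed, and no rung is ever reached.

**Step 4: Matching upper bounds.** The optimal policy inherits the growth bound on $h_0$. Under (4), this forces the cost it pays after time $t$ in a cycle to decay almost as fast as $t^{-\theta}$. That tail controls the error of NPG.

**Step 5: Queueing results.** Two service distributions with equal mean and variance have exponentially small action gaps, which gives Theorem 1. Coupling two systems that differ by one job gives Theorem 4.

## 5 Proofs

Throughout, $\pi_0$ is stable. The letter $C$ denotes a constant that may change between lines. It never depends on the state or on $k,t,N,T$.

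### 5.1 Background lemmas

These four lemmas use standard arguments. We prove them in Appendix A.

**Lemma 1.** *For each $z>0$ there is $B_z$ such that, for every policy, every $s$, every $0\le J<z$ and every $N\le\infty$,*
$$(z-J)\,\mathbb E_s[\tau\wedge N]\le\mathbb E_s\sum_{t<\tau\wedge N}(c_t-J)+zB_z .$$

Set $K=(J_0+1)B_{J_0+1}$. Taking $z=J_0+1$ and $z=J_0+1/\epsilon$ gives, for stable $\pi$,
$$\tau_\pi\le U^J_\pi+K\quad(0\le J\le J_0),\qquad\quad \tau_\pi\le\epsilon h_\pi+C_\epsilon\quad(J_\pi\le J_0).\tag{6}$$

**Lemma 2.** *Let $f$ be bounded below with $f(0)=0$, and let $J\ge0$ and $g\ge0$. If $c_\pi-J+P_\pi f+g\le f$, then $\pi$ is stable and $U_\pi^J(s)+\mathbb E_s\sum_{t<\tau}g(s_t)\le f(s)$.*

**Lemma 3.** *There is a stable policy $\pi_*$ with average cost $J_*$, and its relative value function satisfies $h_*\le H_0$.*

**Lemma 4.** *NPG with full support is improving, and for every action $a$,*
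$$\eta_{s,k}\big(Q_k(s,\pi_{k+1})-Q_k(s,a)\big)\le\ln\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)} .$$

### 5.2 Step 0: Controlling the iterates

Let $W_k=h_k+K$ and $\Delta_k=J_k-J_{k+1}$.

**Lemma 5.** *In an improving sequence, every $\pi_k$ is stable, $\Delta_k\ge0$, $W_k\ge1$, and*
$$W_{k+1}(s)\le(1+\Delta_k)\big(Q_k(s,\pi_{k+1})+K\big)\le(1+\Delta_k)W_k(s).\tag{7}$$
*Hence $W_k\le e^{J_0}W_j$ for $j\le k$, and $(J_k,h_k)$ converges pointwise to a limit $(J_\infty,h_\infty)$.*

*For NPG with constant step size $\eta>0$ and full support, let $\bar h,\bar J$ be the averages of $h_k,J_k$ over $k<T$. Then for all $s,a$,*
$$\bar h(s)+\bar J\le c(s,a)+P_a\bar h(s)+\frac1T\Big(\frac1\eta\ln\frac1{\pi_0(a\mid s)}+CW_0(s)\Big),\tag{8}$$
$$h_\infty(s)+J_\infty\le c(s,a)+P_ah_\infty(s).\tag{9}$$

*Proof.* Suppose $\pi_k$ is stable and $J_k\le J_0$. Then $W_k\ge\tau_k\ge1$ by (6). Put $g_k(s)=h_k(s)-Q_k(s,\pi_{k+1})\ge0$, and apply Lemma 2 with $f=h_k$, $J=J_k$ and $g=g_k$. It shows that $\pi_{k+1}$ is stable and that
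$$U(s):=U^{J_k}_{\pi_{k+1}}(s)\le Q_k(s,\pi_{k+1}).$$
At $s=0$, (1) gives $\Delta_k\ge0$. Moreover $h_{k+1}=U+\Delta_k\tau_{k+1}$ and $\tau_{k+1}\le U+K$, which proves (7).

We have $\sum_k\Delta_k\le J_0$, and $W_k/\prod_{i<k}(1+\Delta_i)$ is nonincreasing. This gives the bound on $W_k$ and the convergence.

By (7), $g_k\le W_k-W_{k+1}+\Delta_kW_{k+1}$, so $\sum_kg_k\le CW_0$. Summing Lemma 4 over $k<T$ now gives
$$\sum_{k<T}\big(h_k(s)-Q_k(s,a)\big)\le\frac1\eta\ln\frac1{\pi_0(a\mid s)}+CW_0(s).$$
This is (8). Letting $T\to\infty$ gives (9). ∎

### 5.3 Step 1: The ladder

Fix $R_3$, $R_4$, $\phi$ and $0<\epsilon\le1/10$. For a constant $M\ge\epsilon^{-2}$, let
$$m_n=\max\{\phi(\ell_n)-2,\ M\},\qquad n\ge1 .$$
This sequence is nondecreasing, and $\sum1/m_n$ converges exactly when $\sum1/\phi(\ell_n)$ does. In the *convergent case*, choose $M$ so large that $\sum1/m_n<\epsilon$.

Divide the positive integers into consecutive *blocks* $I_0,I_1,\dots$. A block ends as soon as its sum of $1/m_n$ reaches $\epsilon$. In the convergent case there is one infinite block. In the *divergent case*, every block is finite, with sum in $[\epsilon,\epsilon+\epsilon^2]$.

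Put $\kappa=1-\epsilon(1+\epsilon)/(1-3\epsilon)$. Let $\kappa_n=\kappa$ if $n$ ends a block, and $\kappa_n=1$ otherwise. Define the probabilities
$$\sigma_n=\kappa_n\frac{\ell_nm_n}{\ell_{n+1}m_{n+1}},\qquad\delta_n=\epsilon2^{-n},\qquad\gamma=\frac{\epsilon}{2m_1}.$$

The MDP has a state $0$ of cost zero. For each $n\ge1$ it has a *rung* $n$ and a *trap* $\bar n$, both of cost $\ell_n$. The transitions are as follows.

- State $0$ moves to rung $1$ with probability $\gamma$, and otherwise stays put.
- Trap $\bar n$ moves to $0$ with probability $1/m_n$, and otherwise stays put.
- Rung $n$ moves to $\bar n$ with probability $p_n$, to rung $n+1$ with probability $(1-p_n)\sigma_n$, and otherwise to $0$. The action *climb* has $p_n=\delta_n$, and the action *quit* has $p_n=1-\delta_n$.

A policy is thus a sequence $p_n\in[\delta_n,1-\delta_n]$, and the uniform policy has $p_n=1/2$. Assumption 1 is immediate. Assumption 2 holds because each of the transitions $0\to1$, $n\to n+1$, $n\to\bar n$ and $\bar n\to0$ has a positive lower bound that does not depend on the policy.

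From rung $n$, the probability of reaching rung $i\ge n$ before $0$ is
$$\frac{\ell_nm_n}{\ell_im_i}\prod_{j=n}^{i-1}\kappa_j(1-p_j).\tag{10}$$
The expected cost paid at rung $i$ and its trap, given that rung $i$ is reached, is $\ell_i+p_i\ell_im_i$. Therefore
$$y^\pi_n:=\frac{H_\pi(n)}{\ell_nm_n}=\sum_{i\ge n}\Big(\frac1{m_i}+p_i\Big)\prod_{j=n}^{i-1}\kappa_j(1-p_j).\tag{11}$$
Also $\ell_1(\tau_\pi(0)-1)\le H_\pi(0)=\epsilon\ell_1y_1^\pi/2$. So $\pi$ is stable whenever $y_1^\pi<\infty$, and then
$$J_\pi=\frac{\epsilon\,\ell_1\,y_1^\pi}{2\,\tau_\pi(0)}.\tag{12}$$

**Lemma 6.** *Let $\pi_0$ be the uniform policy, and let $\pi_{\rm c}$ always climb.*

*(i) Both are stable, with average cost at most $\epsilon\ell_1$, and $\pi_0$ satisfies (5).*

*(ii) $y_n^{\rm c}\le1-2\epsilon$ for all $n$. In the convergent case, $y_1^{\rm c}\le2\epsilon$.*

*(iii) Every stable $\pi$ with $J_\pi\le\epsilon\ell_1$ has $\tau_\pi(0)\le2$, $h_\pi\ge0$, $h_\pi(\bar n)=(\ell_n-J_\pi)m_n$, and*
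$$h_\pi(\bar n)\,\kappa_ny^\pi_{n+1}\ \le\ \sigma_nh_\pi(n+1)\ \le\ \ell_nm_n\,\kappa_ny^\pi_{n+1}.$$

*Proof.* For the uniform policy, (11) gives $y_n\le1+2/m_n\le2$. So $h_0\le H_0\le\ell_n(m_n+2)$ at both $n$ and $\bar n$. This equals $\ell_n\phi(\ell_n)$ for all large $n$, which proves (5).

For $\pi_{\rm c}$, group the terms $1/m_i$ in (11) by block:
$$y_n^{\rm c}\le\sum_i\delta_i+\frac{\epsilon+\epsilon^2}{1-\kappa}=1-2\epsilon .$$
In the convergent case, $y_1^{\rm c}\le\sum_i(\delta_i+1/m_i)\le2\epsilon$. The bounds on average cost follow from (12).

For (iii), the inequality $\ell_1(\tau_\pi(0)-1)\le J_\pi\tau_\pi(0)$ gives $\tau_\pi(0)\le1/(1-\epsilon)$. The mean holding time of trap $\bar n$ is $m_n$, which gives $h_\pi(\bar n)$. Every state other than $0$ costs more than $J_\pi$, so $h_\pi\ge0$. Finally, all states visited from rung $n+1$ before $0$ cost at least $\ell_n$, so
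$$(1-J_\pi/\ell_n)H_\pi(n+1)\le h_\pi(n+1)\le H_\pi(n+1).$$
Multiply by $\sigma_n$. ∎

### 5.4 Step 2: Improvement travels slowly

Fix any improving sequence started from the uniform policy, and write $p_n^k$ for the probabilities of $\pi_k$. By Lemma 5, Lemma 6(iii) applies to every $\pi_k$.

**Lemma 7.** *In the convergent case, $p_n^k\ge1/2$ for all $n$ and $k$. In the divergent case, if $u$ is the first rung of a block, then*
$$p_u^k\ge\frac12\qquad\text{for all }k\le\frac{\epsilon\,m_u}{2(1+\log_2m_u)} .$$

*Proof.* Let $r=r(n)=1+\lfloor\log_2m_{n+1}\rfloor$. We first prove a local claim:

> If the rungs $n,\dots,n+r$ lie in one block and all have $p_i^k\ge1/2$, then $p_n^{k+1}\ge1/2$.

Under this hypothesis, $\kappa_n=\dots=\kappa_{n+r-1}=1$. By (11),
$$y^k_{n+1}\ge\frac1{m_{n+1}}+1-\prod_{i=n+1}^{n+r}(1-p_i^k)\ge\frac1{m_{n+1}}+1-2^{-r}>1 .$$
Lemma 6(iii) gives $\sigma_nh_k(n+1)>h_k(\bar n)$. Hence
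$$Q_k(n,\pi')=\ell_n-J_k+p_n'\,h_k(\bar n)+(1-p_n')\,\sigma_nh_k(n+1)$$
is strictly decreasing in $p_n'$. An improving update must therefore have $p_n^{k+1}\ge p_n^k$, which proves the claim.

In the convergent case there is only one block, and induction on $k$ finishes the proof.

In the divergent case, let the block be $\{u,\dots,u'\}$. Define
$$Z(n)=\sum_{i=n+1}^{u'}\frac1{m_i},\qquad\xi=\frac{1+\log_2m_u}{m_u}.$$
The function $(1+\log_2m)/m$ decreases for $m\ge2$. So for $n\ge u$,
$$\sum_{i=n+1}^{n+r(n)}\frac1{m_i}\le\frac{r(n)}{m_{n+1}}\le\xi .$$

We show by induction on $k$ that $p_n^k\ge1/2$ for every $n$ in the block with $Z(n)\ge k\xi$. This holds at $k=0$. If $Z(n)\ge(k+1)\xi$, the last display shows that $n+r(n)\le u'$, and that $Z(i)\ge k\xi$ for $n\le i\le n+r(n)$. The local claim then gives $p_n^{k+1}\ge1/2$.

Since $Z(u)\ge\epsilon-\epsilon^2\ge\epsilon/2$, the lemma follows. ∎

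### 5.5 Step 3: Proof of the general lower bounds

**Lemma 8.** *In the divergent case, let $\pi$ be stable with $J_\pi\le\epsilon\ell_1$. If $p_u\ge1/2$ for some $u\in I_j$, then $J_\pi-J_*\ge\epsilon^2\ell_1\kappa^j/10$.*

*Proof.* Let $A(s)=Q_{\rm c}(s,\pi)-h_{\rm c}(s)$. This is zero off the rungs. On the rungs, Lemma 6 gives
$$A(n)=(p_n-\delta_n)\big(h_{\rm c}(\bar n)-\sigma_nh_{\rm c}(n+1)\big)\ge(p_n-\delta_n)\,\epsilon\,\ell_nm_n\ge0 .$$

Apply (2) to $f=h_{\rm c}$, running $\pi$ from $0$. We check that the last term of (2) tends to zero. On $\{N<\tau\}$, the state $s_N$ is either rung $N$ or a trap. On traps, $0\le h_{\rm c}\le H_\pi$, so their contribution vanishes by (3). By (10) and Lemma 6(ii), the contribution of rung $N$ is at most $\gamma\ell_1m_1\prod_{i<N}\kappa_i$, which also vanishes.

Thus, by (1) and (10),
$$(J_\pi-J_{\rm c})\,\tau_\pi(0)=\mathbb E_0\sum_{t<\tau}A(s_t)\ \ge\ \epsilon\gamma\ell_1m_1\,\kappa^j\sum_{n\le u}(p_n-\delta_n)\prod_{i<n}(1-p_i).$$
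The last sum is at least $1-\prod_{n\le u}(1-p_n)-\epsilon\ge2/5$. Now use $\gamma m_1=\epsilon/2$, $\tau_\pi(0)\le2$ and $J_*\le J_{\rm c}$. ∎

**Proof of Theorem 2(a).** Take the ladder with $\phi(x)=c_0x$. Then $\ell_n=R_4n$, and $m_n=n/\theta-2$ for large $n$. So we are in the divergent case, and
$$\sum_{i\le n}1/m_i=\theta\ln n+O(1).$$

Let $n_T=\lceil T\ln^2T\rceil$. Let $I_j$ be the first block that starts after $n_T$, and let $u$ be its first rung. For large $T$, Lemma 7 gives $p_u^T\ge1/2$.

The blocks $I_0,\dots,I_{j-2}$ lie below $n_T$, so $(j-1)\epsilon\le\theta\ln n_T+O(1)$. By Lemma 8, there is $b'>0$ with
$$J_T-J_*\ge b'\,n_T^{-\theta\ln(1/\kappa)/\epsilon}.$$
As $\epsilon\to0$, we have $\ln(1/\kappa)/\epsilon\to1$. Fix $\epsilon$ with $\theta\ln(1/\kappa)/\epsilon<\theta'$. This proves the bound for large $T$, with constants independent of the improving sequence. Since $J_T$ is nonincreasing, decreasing $b$ covers all $T$. ∎

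**Proof of Theorem 3(a).** We are in the convergent case, so every $\kappa_n=1$. By Lemma 7 and (11), $y_1^T\ge1$. By (12) and Lemma 6,
$$J_T\ge\epsilon\ell_1/4,\qquad J_*\le J_{\rm c}\le\epsilon^2\ell_1 .$$
Take $\epsilon\le1/(4G)$. Finally, $J_*>0$ by Lemma 3 and irreducibility. ∎

### 5.6 Step 4: Matching upper bounds

Let $\mathbb E^*$ denote expectation under $\pi_*$, started from $0$. Put $\rho_t=\mathbb E^*[1+c_t;\,t<\tau]$. Stability gives $\sum_t\rho_t<\infty$.

**Lemma 9.** *Suppose $\sum_{n\ge1}1/\phi(\ell_n)=\infty$. If (9) holds and $h_\infty\le C(1+x\phi(x))$, then $J_\infty=J_*$.*

*Proof.* We have $x(s_N)\le\min(c_N,\ell_N)$. So for large $N$, (2) and (9) give
$$0\le\mathbb E^*\sum_{t<\tau\wedge N}(c_t-J_\infty)+C\phi(\ell_N)\rho_N .$$
Since $\sum\rho_N$ converges and $\sum1/\phi(\ell_N)$ diverges, $\liminf_N\phi(\ell_N)\rho_N=0$. By (1), $0\le(J_*-J_\infty)\tau_*(0)$. The reverse inequality $J_\infty\ge J_*$ holds by definition. ∎

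**Proof of Theorem 3(b).** Lemma 5 gives (9) and $h_\infty\le e^{J_0}W_0$. Apply (5) and Lemma 9. ∎

For rates, define $\mu_t=\mathbb E^*[W_0(s_t);\,t<\tau]$. Since $h_*\ge-K$ and $W_0\ge1$, (2) gives
$$\mathbb E^*\sum_{t<\tau\wedge N}(c_t-J_*)=-\mathbb E^*[h_*(s_N);N<\tau]\le K\mu_N.\tag{13}$$

**Lemma 10.** *Suppose $R_3=1$ and (4) holds. For every $0<\theta'<\theta$, we have $\sum_{t=n}^{2n-1}\mu_t=O(n^{1-\theta'})$.*

*Proof.* By (6), for any $\epsilon>0$,
$$H_0=h_0+J_0\tau_0\le(1+\epsilon J_0)h_0+C,$$
$$H_*+\tau_*=h_*+(1+J_*)\tau_*\le(1+\epsilon+\epsilon J_*)h_*+C .$$
Combine these with $h_*\le H_0$ and (4). For small enough $\epsilon$, we obtain $H_*+\tau_*\le x^2/(\theta'R_4)+C$.

Let $b_t=\sum_{i\ge t}\rho_i$. By the Markov property and the bound $x(s_t)^2\le R_4t\,c_t$,
$$b_t=\mathbb E^*[(H_*+\tau_*)(s_t);\,t<\tau]\le(t/\theta'+C)\,\rho_t .$$
Hence
$$b_{t+1}=b_t-\rho_t\le\Big(1-\frac1{t/\theta'+C}\Big)b_t ,$$
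so $b_t=O(t^{-\theta'})$. In the same way, (4) gives $\mu_t\le C(1+t)\rho_t$. The sum in the lemma is therefore at most $Cnb_n$. ∎

**Proof of Theorem 2(b).** Write $d_k=J_k-J_*$.

*Constant step size.* Since $\pi_0$ is bounded below, the last term of (8) is at most $CW_0(s)/T$. Apply (2) to $\bar h$ under $\pi_*$. Using (13), $\bar h\le CW_0$, $\bar J\ge J_T$ and $\tau\wedge N\ge1$, we get
$$d_T\le C\mu_N+\frac CT\sum_{t<N}\mu_t\qquad\text{for all }N\ge1 .$$
We may assume $\theta'\ne1$, by increasing it slightly if needed. By Lemma 10, some $N\in[T,2T)$ has $\mu_N=O(T^{-\theta'})$. Summing Lemma 10 over dyadic intervals gives $\sum_{t<N}\mu_t=O(1+T^{1-\theta'})$. The claimed rate follows.

*Large step sizes.* Lemma 4 gives $Q_i(s,\pi_{i+1})\le\min_aQ_i(s,a)+2^{-i}$. Let
$$\Gamma_i=\prod_{j\ge i}(1+\Delta_j)\in[1,e^{J_0}],\qquad f_i=\Gamma_ih_i .$$
Write $c_*,P_*$ for the cost and transition operator of $\pi_*$. Multiplying (7) by $\Gamma_{i+1}$ gives
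$$f_{i+1}\le P_*f_i+\Gamma_i(c_*-J_i+2^{-i})+K(\Gamma_i-\Gamma_{i+1}).$$

Fix a window of iterations $k\le i<k+N$. We have $\Gamma_k-\Gamma_{k+N}\le e^{J_0}(d_k-d_{k+N})$, and
$$\Gamma_i(c_*-J_i)\le\Gamma_k(c_*-J_*)+(\Gamma_k-\Gamma_i)J_*-d_{k+N}.$$
So throughout the window,
$$f_{i+1}\le P_*f_i+\Gamma_k(c_*-J_*)-Y,\qquad Y:=d_{k+N}-C\big(d_k-d_{k+N}+2^{-k}\big).$$
Iterate this $N$ times from state $0$, using $f_i(0)=0$ for all $i$:
$$0\le\Gamma_k\,\mathbb E^*\sum_{t<\tau\wedge N}(c_t-J_*)-Y\,\mathbb E^*[\tau\wedge N]+\mathbb E^*[f_k(s_N);N<\tau].$$
By (13) and $f_k\le CW_0$, we get $Y\le C\mu_N$. Rearranging, there is a constant $\lambda<1$ such that
$$d_{k+N}\le\lambda d_k+2^{-k}+\mu_N\qquad\text{for all }k\ge0,\ N\ge1 .$$

Let $n=\lceil T/\ln^2T\rceil$, and pick $\theta''\in(\theta',\theta)$. By Lemma 10, some $N\in[n,2n)$ has $\mu_N=O(n^{-\theta''})$. For large $T$, at least $(\ln^2T)/5$ consecutive windows of length $N$ fit between $T/2$ and $T$. Hence
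$$d_T\le\lambda^{(\ln^2T)/5}d_0+\frac{2^{-T/2}+\mu_N}{1-\lambda}=O(T^{-\theta'}).\qquad∎$$

### 5.7 Step 5: Queueing results

For Theorem 1, fix $0<\delta\le1/200$. There is one queue, with Bernoulli$(1/4)$ arrivals. The two service distributions on $\{0,1,2,3\}$ are
$$\text{option 1: }\big(\tfrac12,\ \tfrac12-\delta,\ \delta,\ 0\big),\qquad\text{option 2: }\big(\tfrac12,\ \tfrac12-\delta,\ \delta,\ 0\big)+\delta^3(-1,3,-3,1).$$
They have the same mean and variance. In particular, MaxWeight is tied in every state.

Let $X=v-w$ and $\nu=1/4+\delta$. Under both options,
$$\mathbb EX=-\nu,\quad\tfrac19\le\mathbb P(X=1)\le\tfrac18,\quad\tfrac\delta2\le\mathbb P(X\le-2)\le\delta,\quad\mathbb P(X=-3)\le\delta^3 .$$
By Azuma's inequality, $\tau$ has an exponential tail under every policy, so every policy is stable. By optional stopping, the unreflected walk with increments $X$ falls below its starting point in expected time at most $3/\nu\le12$. In particular, $\tau_\pi(0)\le3$.

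**Lemma 11.** *For every policy $\pi$, the difference $Q_\pi(q,1)-Q_\pi(q,2)$ is positive when $q$ is zero or odd, and negative otherwise. For $q\ge1$,*
$$\delta^3(\delta/4)^q\le|Q_\pi(q,1)-Q_\pi(q,2)|\le(13\delta)^q .$$

*Proof.* Extend $h=h_\pi$ by zero to negative integers. Then $h(q)=q-J_\pi+\mathbb Eh(q+X)$ for $q\ge0$. The two options share their first two moments. So for a suitable $B$, the quadratic $\psi(q)=q^2/(2\nu)+Bq$ solves the same equation under either option.

Let $f=h-\psi$ on $\{q\ge-3\}$. Then $f(q)=\mathbb Ef(q+X)$ for $q\ge0$. For $q\ge1$, optional stopping shows that $-f(q)$ is the mean of $\psi$ at the first nonpositive point of the walk. So $f$ is bounded.

Run the unreflected walk from $q\ge0$ until it first falls below $q$. Let $\alpha_q$ be the probability that it lands at or below $q-2$, and $\beta_q$ the probability that it lands at $q-3$. The bounds on $X$ and on the expected duration give
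$$\delta/2\le\alpha_q\le12\delta,\qquad\beta_q\le12\delta^3 .$$
Put $D(q)=f(q)-f(q-1)$. Optional stopping for $f$ gives
$$D(q)=-\alpha_qD(q-1)-\beta_qD(q-2),\qquad q\ge0.\tag{14}$$

Since $f=-\psi$ on the nonpositive integers, $D(0)=D(-1)-1/\nu$ and $D(-2)=D(-1)+1/\nu$. Substituting these into (14) at $q=0$,
$$D(-1)=\frac{1-\beta_0}{\nu(1+\alpha_0+\beta_0)}\in[3,4],\qquad r_0:=-\frac{D(0)}{D(-1)}=\frac{\alpha_0+2\beta_0}{1-\beta_0}\in[\delta/4,13\delta].$$
For $q\ge1$, the ratio $r_q=-D(q)/D(q-1)$ satisfies $r_q=\alpha_q-\beta_q/r_{q-1}$. Since $48\delta^2\le\delta/4$, induction gives $r_q\in[\delta/4,13\delta]$ for all $q\ge0$.

The options differ by a third difference, which vanishes on $\psi$. So for $q\ge1$,
$$\begin{aligned}Q_\pi(q,1)-Q_\pi(q,2)&=\delta^3\,\mathbb E\big[D(q+v)-2D(q+v-1)+D(q+v-2)\big]\\&=\frac{\delta^3}4D(q-2)\big[3+5r_{q-1}+r_{q-1}r_q(1-r_{q+1})\big].\end{aligned}$$
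The last bracket lies in $[3,4]$, and $D(q-2)=(-1)^{q-1}D(-1)\prod_{i=0}^{q-2}r_i$. This gives the signs and the bounds.

At $q=0$, the difference is $\delta^3h(1)/4$. This is positive, because the Poisson equation at $0$ reads $J_\pi=\mathbb P(X=1)\,h(1)$. ∎

**Proof of Theorem 1.** Let $\pi_\dagger$ use option 2 when $q$ is zero or odd, and option 1 otherwise. By Lemma 11, $A(q):=Q_\dagger(q,\pi_T)-h_\dagger(q)\ge0$ for all $q$. The function $h_\dagger$ grows quadratically and $\tau$ has an exponential tail. So (1) and (2), under $\pi_T$, give
$$(J_T-J_\dagger)\,\tau_T(0)=\mathbb E_0\sum_{t<\tau}A(q_t).$$

Take $q=1+\lfloor\ln L/\ln(1/(26\delta))\rfloor$. By Lemma 11, the log-odds of $\pi_T(\cdot\mid q)$ have absolute value at most $2^qL(13\delta)^q\le1$. So $\pi_T$ disagrees with $\pi_\dagger$ at $q$ with probability at least $1/4$. A cycle reaches $q$ with probability at least $9^{-q}$. Therefore
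$$J_T-J_*\ge J_T-J_\dagger\ge\frac{\delta^3}{12}\Big(\frac\delta{36}\Big)^q\ge\frac{\delta^4}{432}\,L^{-\ln(36/\delta)/\ln(1/(26\delta))}.$$
The exponent of $L$ tends to $-1$ as $\delta\to0$. ∎

**Proof of Theorem 4.** Let $\mathbf e_i$ be the $i$th unit vector. By independence across classes, there is $p>0$ such that each transition $q\to q+\mathbf e_i$ has probability at least $p$ under every option. From any $q\ne0$, the total $|q|$ also decreases with probability bounded away from zero. So Assumption 2 holds, and Assumption 1 holds with $R_3=1$.

By Lemmas 5 and 9, it suffices to prove that $h_\infty(q)\le C(1+|q|^2)$. We first prove a weaker bound.

*Subexponential growth.* The Poisson equation gives $P_kW_k\le W_k+J_0\le(1+J_0)W_k$. Hence $W_k(q+\mathbf e_i)\le(1+J_0)W_k(q)/p$. Together with Lemma 5, this yields
$$\max\{h_\infty(q),\,h_\infty(q+\mathbf e_i)\}\le CW_k(q)\le C(H_k(q)+K).\tag{15}$$

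Run $\pi_k$ from $q\ne0$ until the time $\tau$ at which it empties. Run a second system from $q+\mathbf e_i$, with the same options, arrivals and services. Its state $q_t'$ is always $q_t$ or $q_t+\mathbf e_i$. Before time $\tau$, every option allowed at $q_t$ is also allowed at $q_t'$. Since (9) holds for every action, we may iterate it along the second system:
$$h_\infty(q+\mathbf e_i)\le\mathbb E\sum_{t<\tau\wedge N}(|q_t|+1-J_\infty)+|h_\infty(\mathbf e_i)|+\mathbb E[h_\infty(q_N');N<\tau].$$
By (15) and (3), the last term has limit superior at most zero. Thus
$$h_\infty(q+\mathbf e_i)\le h_k(q)+(1+J_0)\,\tau_k(q)+C .$$

Apply the second bound in (6), and let $k\to\infty$. For every $\epsilon>0$, we obtain $h_\infty(q+\mathbf e_i)\le(1+\epsilon)h_\infty(q)+C_\epsilon$. Adding one job at a time gives
$$h_\infty(q)\le C_\epsilon'(1+\epsilon)^{|q|}\qquad\text{for every }\epsilon>0.\tag{16}$$

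*Quadratic growth.* MaxWeight satisfies the drift bound
$$\mathbb E\big[\|q_{t+1}\|_2^2-\|q_t\|_2^2\mid q_t\big]\le-b|q_t|+C$$
for some $b>0$ [1, Lemma 11]. By Lemmas 2 and 1, it is stable, and $H_{\rm MW}(q)\le C(1+|q|^2)$.

The process $\|q_t\|_2$ has bounded increments. By Jensen's inequality, its drift is at most $-b/4$ outside a finite set. Hajek's theorem [13] then gives $\sup_N\mathbb E_qe^{\zeta\|q_N\|_2}<\infty$ for some $\zeta>0$.

Iterating (9) under MaxWeight,
$$h_\infty(q)\le H_{\rm MW}(q)+\mathbb E_q[h_\infty(q_N);N<\tau].$$
Take $\epsilon$ small in (16) and apply Cauchy–Schwarz. For fixed $q$, the last term is at most a constant times $\sqrt{\mathbb P_q(N<\tau)}$, which tends to zero. So $h_\infty\le H_{\rm MW}$, as required. ∎

## 6 Conclusion

In a general infinite-state MDP, the initial policy limits what policy improvement can achieve, whatever the step sizes. Under the quadratic condition with additive cost increments, the best exponent is $1/(c_0R_4)$. A general growth bound guarantees convergence exactly when $\sum_n1/\phi(\ell_n)$ diverges. In generalized switches whose queues can grow one job at a time, any stable, fully supported initial policy suffices for convergence. Even a single queue, however, forces a polynomial rate for the usual step sizes.

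Our exponents are sharp only up to an arbitrarily small loss, so the rate at the boundary $c_0R_4=2$ is not settled. The ladder uses large downward jumps, which Assumption 1 permits, and the exponent may differ when jumps are bounded in both directions. Theorem 4 gives no rate, and we do not know whether a poor stable initial policy can make every step-size rule slow in a generalized switch.

## A Background Lemmas

**Proof of Lemma 1.** From any nonzero state of level at most $z$, the chain hits $0$ within $n_z$ steps with probability at least $p_z$. So the visits to such states before $\tau$ are covered by windows of length $n_z$, whose expected number is at most $1/p_z$. Thus
$$\mathbb E_s\sum_{t<\tau}\mathbf 1\{x(s_t)\le z\}\le B_z:=1+n_z/p_z .$$
Now sum the inequality $c_t-J\ge(z-J)-z\mathbf 1\{x(s_t)\le z\}$. ∎

**Proof of Lemma 2.** By (2),
$$\mathbb E_s\sum_{t<\tau\wedge N}\big(c_t-J+g(s_t)\big)\le f(s)+|\inf f|\;\mathbb P_s(N<\tau).$$
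Lemma 1 with $z=J+1$ bounds $\mathbb E_s[\tau\wedge N]$ uniformly in $N$, so $\mathbb E_s\tau<\infty$. Letting $N\to\infty$ gives the claimed inequality by monotone convergence. At $s=0$, a cycle has finite expected length and cost, so $\pi$ is stable. ∎

**Proof of Lemma 3.** Take stable policies $\pi^n$ with $J_0\ge J_{\pi^n}\to J_*$. Passing to a subsequence, we may assume that they converge pointwise to a policy $\pi_*$. By (6), $\tau_{\pi^n}(0)\le K$ and $h_{\pi^n}\ge-K$. So under $\pi^n$, (2) and Markov's inequality give
$$\mathbb E_0[\tau\wedge N]\le K,\qquad\mathbb E_0\sum_{t<\tau\wedge N}(c_t-J_{\pi^n})\le K^2/N .$$
Both expectations involve only finitely many states, so the bounds pass to the limit in $n$. Letting $N\to\infty$ shows that $\pi_*$ is stable with average cost $J_*$.

Suppose the set $F=\{s:H_0(s)<h_*(s)\}$ is nonempty, and note that $0\notin F$. Let $f=\min(H_0,h_*)$, which is bounded below and vanishes at $0$. Let $\pi'$ follow $\pi_0$ on $F$ and $\pi_*$ elsewhere. The first-step equations for $H_0$ and $h_*$ give
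$$g:=f-(c_{\pi'}-J_*+P_{\pi'}f)\ge0 .$$
By irreducibility, $\pi_*$ can enter $F$ from some state outside $F$, and $g>0$ at that state. A cycle of $\pi'$ visits that state with positive probability. Lemma 2 and (1) then give $J_{\pi'}<J_*$, a contradiction. ∎

**Proof of Lemma 4.** Let $\eta=\eta_{s,k}$, and let $Z$ be the normalizing constant of the update. For every $a$,
$$\ln\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}=-\eta Q_k(s,a)-\ln Z .$$
The average of the left side under $\pi_{k+1}(\cdot\mid s)$ is a KL divergence, so $-\ln Z\ge\eta Q_k(s,\pi_{k+1})$. This proves the inequality.

Averaging the inequality under $\pi_k(\cdot\mid s)$ makes its right side nonpositive. So the update is improving when $\eta>0$. When $\eta=0$, the policy at $s$ does not change. ∎
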